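# An Accelerated Viscosity Method for Split Common Null Point Problems between Hilbert Spaces and Reflexive Banach Spaces, with a Matching Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a solvable split common null point problem for maximal monotone operators on a Hilbert space $H$ and a reflexive Banach space $E$, coupled by a bounded linear operator $T$. We give a strongly convergent viscosity method that uses exact resolvents with adaptively chosen parameters. It requires neither smoothness nor strict convexity of $E$, and no knowledge of $\|T\|$. Its residual is $o(n^{-1/2})$, and it is $o(n^{1/q-3/2})$ if $E$ is $q$-uniformly smooth. For each $q\in(1,2]$ we construct a uniformly convex, $q$-uniformly smooth space in which no algorithm using $n$ applications of $T$ and $T^*$, even a randomized one, has a worst-case residual of smaller order than $n^{1/q-3/2}$.

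**Keywords.** Viscosity approximation; Split common null point problem; Metric resolvent; Modulus of smoothness; Oracle complexity

**MSC.** 47H05; 47J25; 46B20; 90C60

## 1. Introduction

Convex minimization problems, feasibility problems and monotone variational inequalities lead to inclusions $0\in Ax$ with $A$ maximal monotone. In a *split* problem, a second condition is imposed on a linear image of the unknown. The first example was the split feasibility problem of Censor and Elfving [1], which asks for $x\in C$ with $Tx\in Q$. Byrne et al. [2] replaced the two convex sets by null point sets. Takahashi [3] and Takahashi and Yao [4] then treated Banach spaces by hybrid projection methods.

Let $H$ be a real Hilbert space and $E$ a real Banach space. Let $A:H\to2^H$ and $B:E\to2^{E^*}$ be maximal monotone, and let $T:H\to E$ be bounded and linear. The *split common null point problem* is to

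$$\text{find }x^*\in H\text{ such that }0\in Ax^*\text{ and }0\in B(Tx^*).\tag{1.1}$$

We denote its solution set by $\Omega$. Moudafi's viscosity method [5] obtains strong convergence by mixing a contraction $f$ into an iteration. Promluang and Kumam applied it to (1.1) as follows.

**Theorem 1.1** ([6, Theorem 3.2]). *Let $E$ be uniformly convex and 2-uniformly smooth, and let its duality mapping $J$ have a Lipschitz constant $c_1<1/\|T\|^2$. Suppose that $\Omega\ne\emptyset$, and define*

$$\begin{cases}y_n=\sigma_nx_n+(1-\sigma_n)J^A_{\lambda_n}\big(x_n-\lambda_nT^*J(Tx_n-Q^B_\mu Tx_n)\big),\\ x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_ny_n,\end{cases}\tag{1.2}$$

*with positive weights $\alpha_n+\beta_n+\gamma_n=1$. Assume that $\alpha_n\to0$ and $\sum\alpha_n=\infty$, that $\beta_n,\gamma_n,\sigma_n$ stay in a compact subset of $(0,1)$ and $\lambda_n$ in a compact subset of $(0,2/\|T\|^2)$, and that the increments of $\lambda_n$ and $\sigma_n$ tend to zero. Then $x_n$ converges strongly to $\bar x=P_\Omega f(\bar x)$.*

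Halpern-type and inertial schemes for (1.1) appear in [7, 8]. As far as we know, this line of work assumes smoothness of $E$ and gives no accelerated rate.

Such rates are known for neighbouring problems. The accelerated method of Chambolle and Pock [9] was extended to strongly monotone inclusions in Hilbert spaces [10], and to convex minimization with a 2-uniformly smooth target space [11]. Li and Xiao [12] combine strong convergence with little-$o$ rates for smooth saddle problems in Hilbert spaces. Nesterov's universal method [13], applied to $\|Tx-b\|^q$ in a $q$-uniformly smooth space, gives the residual $O(n^{1/q-3/2})$ for a solvable linear equation.

Lower bounds for linear equations in Hilbert spaces are given in [14] for deterministic algorithms and in [15] for randomized ones. For $q<2$, the black-box optimality of [13] does not settle the question, because an algorithm may exploit the known norm. Indeed, Xin and Deng [16] obtain the residual $O(1/n)$ for solvable $\ell_q$ regression, with a dimension-dependent constant.

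Motivated by these results, we prove two theorems.

1. If $\Omega\neq\emptyset$, a single viscosity scheme converges strongly to the limit in Theorem 1.1 for every reflexive $E$ and every $T$. Its residual is $o(n^{1/q-3/2})$ when $E$ is $q$-uniformly smooth, although the scheme uses neither $q$ nor $\|T\|$ (Theorem 3.2).
2. For every $q\in(1,2]$, this exponent is optimal over the class of uniformly convex, $q$-uniformly smooth spaces. This holds even for randomized algorithms that know $A$, $B$ and $E$ completely and pay only for applications of $T$ and $T^*$ (Theorem 3.6).

The scheme borrows its averaging from Auslender and Teboulle [17], its implicit dual step from [9, 11], and the idea of a line search with slack from [13]. For the lower bound we use interpolation with a Hilbert space, in the spirit of [18, 19]. We also hide a planted matrix in Gaussian noise and truncate likelihood ratios, as Simchowitz, El Alaoui and Recht [20] do for eigenvector problems.

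## 2. Preliminaries

The *normalized duality mapping* of $E$ is

$$Jy=\{g\in E^*:\langle y,g\rangle=\|y\|^2=\|g\|^2\}.$$

It may be set-valued. For $w\in E$ and $g\in E^*$, put

$$V(w,g)=\|w\|^2-2\langle w,g\rangle+\|g\|^2\ge0.$$

The *modulus of smoothness* is $\rho_E(\tau)=\sup\{\frac12(\|y+e\|+\|y-e\|)-1:\|y\|=1,\ \|e\|=\tau\}$. Throughout, $q\in[1,2]$ and $c>0$ are any numbers such that

$$\rho_E(\tau)\le c\tau^q\qquad(\tau\geq0).\tag{2.1}$$

Every Banach space satisfies (2.1) with $q=c=1$. For $q>1$, the condition says that $E$ is *$q$-uniformly smooth*.

The resolvent of $A$ is $J^A_\lambda=(I+\lambda A)^{-1}$. For $y\in E$ and $\mu>0$, define

$$\mathcal Q^B_\mu(y)=\{(z,g):g\in Bz,\ \mu g\in J(y-z)\}.$$

If $E$ is smooth, strictly convex and reflexive, this set is a single pair, and $z=Q^B_\mu y$ is the usual *metric resolvent*.

**Lemma 2.1** ([21]). *If $E$ is reflexive and $B$ is maximal monotone, then $\operatorname{gph}(\mu B)+\operatorname{gph}(-J)=E\times E^*$ for every $\mu>0$. In particular,*

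$$\mathcal Q^B_\mu(y)\ne\emptyset\quad\text{for all }y\in E,\ \mu>0.\tag{2.2}$$

Reflexivity will be used only through (2.2). For $x\in H$, choose $(z,g)\in\mathcal Q^B_1(Tx)$ and define the *residual*

$$\operatorname{res}(x)=\big(\|x-J^A_1x\|^2+\|Tx-z\|^2\big)^{1/2}.$$

The choice is immaterial, since any two such pairs satisfy

$$0\le\langle z-z',g-g'\rangle\le-(\|Tx-z\|-\|Tx-z'\|)^2.$$

**Lemma 2.2.** *Assume (2.2). The set $\Omega$ is closed and convex. If $x_n\rightharpoonup x$ and $\operatorname{res}(x_n)\to0$, then $x\in\Omega$.*

*Proof.* By maximality, $0\in B(Tx)$ if and only if $\langle z-Tx,g\rangle\ge0$ for all $(z,g)\in\operatorname{gph}B$. The same description for $A$ gives the first assertion.

For the second, take $(z_n,g_n)\in\mathcal Q^B_1(Tx_n)$. Then $z_n\rightharpoonup Tx$ and $\|g_n\|\to0$. Passing to the limit in $\langle z-z_n,g-g_n\rangle\ge0$ gives $0\in B(Tx)$. The argument for $A$ is identical. □

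**Lemma 2.3.** *Put $C_E=4+(8c)^{2/q}$. For $d,e\in E$, $g\in Jd$ and $0<\theta\le1$,*

$$2V(d+e,g)\le\theta\|d\|^2+C_E\theta^{1-2/q}\|e\|^2.$$

*Proof.* We may assume $d\neq0$. With $a_\pm=\|d\pm e\|-\|d\|$,

$$\begin{aligned}V(d+e,g)&\le V(d+e,g)+V(d-e,g)\\&=a_+^2+a_-^2+2\|d\|(a_++a_-)\le2\|e\|^2+4c\|d\|^{2-q}\|e\|^q.\end{aligned}$$

Now apply $X^{1-q/2}Y^{q/2}\le X+Y$ with $X=\theta\|d\|^2$ and $Y=(8c)^{2/q}\theta^{1-2/q}\|e\|^2$, and use $\theta^{1-2/q}\ge1$. □

The next statement is the lemma of Xu applied to positive parts.

**Lemma 2.4** ([22]). *Let real sequences satisfy $a_n\le(1-\gamma_n)a_{n-1}+\gamma_nb_n$, where $\gamma_n\in[0,1]$, $\sum\gamma_n=\infty$ and $\limsup b_n\le0$. Then $\limsup a_n\le0$.*

The last two lemmas are needed only for the lower bound. The first consists of the Chevet–Gordon inequality and Gaussian concentration.

**Lemma 2.5** ([23, 24]). *Let $p\ge2$, and let $\omega_p$ be the $L_p$ norm of a standard normal variable. If $Z$ is an $l\times m$ matrix with independent standard normal entries, then*

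$$\mathbb E\|Z\|_{2\to p}\le\sqrt m+\omega_pl^{1/p},\qquad\mathbb P\big(\|Z\|_{2\to p}>\mathbb E\|Z\|_{2\to p}+t\big)\le e^{-t^2/2}\quad(t>0).$$

**Lemma 2.6.** *Under $\mathbb P^h$, let $Z$ be a finite-dimensional Gaussian vector with mean $h$ and identity covariance. Suppose that a fixed finite number of linear functionals of $Z$ are observed, each chosen measurably from the earlier observations. Let $\Pi$ be the orthogonal projection onto their span. For every event $F$ determined by the observations and every $\kappa>0$,*

$$\mathbb P^h(F)\le\mathbb P^h(\|\Pi h\|^2>\kappa)+\big(e^\kappa\,\mathbb P^0(F)\big)^{1/2}.$$

*Proof.* By Gram–Schmidt, we may take the observations to be $\zeta_i=\langle Z,a_i\rangle$. Here $a_i$ is determined by the earlier observations, and is either zero or a unit vector orthogonal to $a_1,\dots,a_{i-1}$.

Given the past, $\zeta_i$ is normal with mean $h_i=\langle h,a_i\rangle$ and variance $\|a_i\|^2$. The likelihood ratio with respect to $\mathbb P^0$ is therefore $\Lambda_h=\exp\sum_i(h_i\zeta_i-h_i^2/2)$. We have $\Lambda_h^2=\Lambda_{2h}e^{\|\Pi h\|^2}$ and $\mathbb E^0\Lambda_{2h}=1$. The Cauchy–Schwarz inequality on $F\cap\{\|\Pi h\|^2\le\kappa\}$ finishes the proof. □

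## 3. Main Result

Let $f:H\to H$ be a contraction with coefficient $k\in[0,1)$. A contraction given only on a nonempty closed convex set $C$ may be replaced by $f\circ P_C$.

Choose $x_0=u_0\in H$, and put $w_0=0\in E$, $t_0=1$ and $\mu_0=2$. At iteration $n\ge1$, try the values

$$\mu_n=2^j\big(\mu_{n-1}+\tfrac14\big),\qquad j=0,1,2,\dots$$

In each trial, set

$$\theta_n=\frac1{\mu_n},\qquad\alpha_n=\frac{\theta_n}2,\qquad t_n=\frac{1-\alpha_n}{1-\theta_n}\,t_{n-1},\qquad\lambda_n=\theta_nt_n,$$

and compute

$$\begin{cases}y_n=\alpha_nf(u_{n-1})+(1-\alpha_n)u_{n-1},\\ (z_n,g_n)\in\mathcal Q^B_{\mu_n}\big(Ty_n+(\mu_n-1)w_{n-1}\big),\\ u_n=J^A_{\lambda_n}(y_n-\lambda_nT^*g_n),\\ w_n=(1-\theta_n)w_{n-1}+\theta_n(Tu_n-z_n),\\ x_n=(1-\theta_n)x_{n-1}+\theta_nu_n.\end{cases}\tag{3.1}$$

Accept the first trial for which

$$2t_nV(w_n,g_n)\le\|u_n-y_n\|^2+\lambda_n\|g_n\|^2.\tag{3.2}$$

Any pair may be selected in the second line of (3.1). A trial costs one resolvent of each operator, two applications of $T$ and one of $T^*$.

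The analysis uses the constants

$$\nu=3-\frac2q\in[1,2],\qquad K=\max\{4,\,6C_E\|T\|^2\},\qquad L=\sqrt{1+\|T\|^2}.$$

**Proposition 3.1.** *Assume (2.1) and (2.2). Every iteration ends after finitely many trials, and*

$$(2+n/4)^\nu\le\mu_n^\nu\le Kt_n.\tag{3.3}$$

*Moreover, $\alpha_n\to0$ and $\sum\alpha_n=\infty$. The first $n$ iterations use at most $n+\log_2\big(K(n+1)^2\big)$ trials.*

*Proof.* In any trial, put $d=(1-\theta_n)w_{n-1}+\theta_n(Ty_n-z_n)$. Then $g_n\in Jd$ and $w_n=d+\theta_nT(u_n-y_n)$. By Lemma 2.3, the test (3.2) holds whenever

$$C_E\|T\|^2t_n\le\mu_n^\nu.\tag{3.4}$$

Every trial satisfies

$$\frac{t_n}{t_{n-1}}=1+\frac1{2(\mu_n-1)}\in\big(1,\tfrac32\big].\tag{3.5}$$

Hence (3.4) holds for large $j$, and the search terminates.

Clearly $\mu_n\ge2+n/4$. We prove $\mu_n^\nu\le Kt_n$ by induction, the case $n=0$ being immediate. If the accepted $j$ is positive, then (3.4) failed for the trial value $\mu_n/2$, so

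$$\mu_n^\nu\le2^\nu\cdot\tfrac32C_E\|T\|^2t_{n-1}\le Kt_n.$$

If $j=0$, the inequality $(\mu-\frac12)(\mu-\frac14)^2\ge\mu^2(\mu-1)$ for $\mu\ge2$ gives

$$t_n/t_{n-1}\ge(\mu_n/\mu_{n-1})^2\ge(\mu_n/\mu_{n-1})^\nu.$$

This proves (3.3).

Thus $\alpha_n\to0$ and $t_n\to\infty$. Since $t_n/t_{n-1}\le1+\theta_n$, we also have $\sum\alpha_n=\infty$.

Finally, (3.5) gives $t_n/t_{n-1}\le1+2/(n+4)$, so $t_n\le(n+1)^2$. The total number of doublings is at most $\log_2\mu_n\le\log_2(Kt_n)$. □

**Theorem 3.2.** *Let $H$ be a Hilbert space, $E$ a Banach space satisfying (2.1), and $T:H\to E$ a bounded linear operator. Let $A:H\to2^H$ and $B:E\to2^{E^*}$ be maximal monotone, with $\Omega\ne\emptyset$. Assume that $E$ is reflexive or, more generally, that (2.2) holds. Then the sequence $\{x_n\}$ generated by (3.1)–(3.2) converges strongly to the unique point $\bar x=P_\Omega f(\bar x)$. With*

$$R=\max\Big\{\|x_0-\bar x\|,\ \frac{\|f(\bar x)-\bar x\|}{1-k}\Big\},$$

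*we have*

$$\operatorname{res}(x_n)\le24LR\sqrt K\;n^{1/q-3/2}\qquad(n\ge1).\tag{3.6}$$

*Furthermore, $\operatorname{res}(x_n)=o(n^{1/q-3/2})$.*

*Proof.* The map $P_\Omega f$ is a contraction, so $\bar x$ exists and is unique. The rest of the argument has five steps.

**Step 1. An energy inequality.** Put

$$a_n=\frac{y_n-u_n}{\lambda_n}-T^*g_n\in Au_n,\qquad\Gamma_n(x)=\langle u_n-x,a_n\rangle+\langle z_n-Tx,g_n\rangle.$$

For every $x\in H$,

$$2\lambda_n\Gamma_n(x)=\|y_n-x\|^2-\|u_n-x\|^2-\|u_n-y_n\|^2-2\lambda_n\langle Tu_n-z_n,g_n\rangle.$$

Note that $t_n-\lambda_n=(1-\alpha_n)t_{n-1}$. The recursion for $w_n$ gives

$$\begin{aligned}2\lambda_n\langle Tu_n-z_n,g_n\rangle&=2t_n\langle w_n,g_n\rangle-2(t_n-\lambda_n)\langle w_{n-1},g_n\rangle\\&\ge t_n\|w_n\|^2-(1-\alpha_n)t_{n-1}\|w_{n-1}\|^2+\lambda_n\|g_n\|^2-t_nV(w_n,g_n).\end{aligned}$$

Define $h_0=0$, $h_n=(1-\theta_n)h_{n-1}+\theta_ng_n$ and

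$$W_n=t_n\big(\|w_n\|^2+\tfrac12\|h_n\|^2\big).$$

By convexity, $t_n\|h_n\|^2\le(1-\alpha_n)t_{n-1}\|h_{n-1}\|^2+\lambda_n\|g_n\|^2$. Combining these relations with (3.2), we obtain

$$2\lambda_n\Gamma_n(x)+W_n+\|u_n-x\|^2+\tfrac12\|u_n-y_n\|^2\le(1-\alpha_n)W_{n-1}+\|y_n-x\|^2.\tag{3.7}$$

**Step 2. Boundedness.** Monotonicity gives $\Gamma_n(\bar x)\ge0$. Let $\mathcal E_n=W_n+\|u_n-\bar x\|^2$, so that $\mathcal E_0\le R^2$.

If $\mathcal E_{n-1}\le R^2$, then $\|f(u_{n-1})-\bar x\|\le kR+(1-k)R=R$, and (3.7) yields

$$\mathcal E_n\le(1-\alpha_n)\mathcal E_{n-1}+\alpha_nR^2\le R^2.$$

Hence $W_n\le R^2$ for all $n$, and the points $u_n$, $f(u_n)$ and $x_n$ lie within distance $R$ of $\bar x$.

**Step 3. The estimate (3.6).** Fix $n$ and put $\pi_i=\prod_{j=i+1}^n(1-\alpha_j)$ for $0\le i\le n$. Sums below run over $1\le i\le n$. Unrolling the recursions gives

$$\begin{gathered}\sum\pi_i\alpha_i=1-\pi_0,\qquad\sum\pi_i\lambda_i=t_n-\pi_0,\qquad\sum\pi_i\lambda_i(u_i-x_n)=\pi_0(x_n-x_0),\\ \sum\pi_i\lambda_i(Tu_i-z_i)=t_nw_n,\qquad\sum\pi_i\lambda_ig_i=t_nh_n.\end{gathered}\tag{3.8}$$

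Also, by Step 2,

$$\Big\|\sum\pi_i(y_i-u_i)\Big\|=\Big\|\pi_0u_0+\sum\pi_i\alpha_if(u_{i-1})-u_n\Big\|\le2R.\tag{3.9}$$

Expand $\|y_i-x\|^2$ in (3.7), multiply by $\pi_i$ and sum. This gives

$$2\sum\pi_i\lambda_i\Gamma_i(x)\le\Delta_n(x),\tag{3.10}$$

where

$$\Delta_n(x)=\pi_0\|x_0-x\|^2+\sum\pi_i\alpha_i\big[\|f(u_{i-1})-x\|^2-(1-\alpha_i)\|f(u_{i-1})-u_{i-1}\|^2\big].$$

In particular, $\Delta_n(x_n)\le4R^2$.

We next bound the left side of (3.10) from below at $x=x_n$. Take $(z,b)\in\mathcal Q_1^B(Tx_n)$ and put

$$a=x_n-J_1^Ax_n,\qquad e=Tx_n-z,\qquad r=\operatorname{res}(x_n).$$

Then $a\in A(x_n-a)$, $b\in B(Tx_n-e)\cap Je$ and $r^2=\|a\|^2+\|e\|^2$. Both $\|a+T^*b\|$ and $\|e-Ta\|$ are at most $Lr$. Monotonicity against $(\bar x,0)$ and $(T\bar x,0)$ gives

$$r^2\le\langle x_n-\bar x,\,a+T^*b\rangle.\tag{3.11}$$

Monotonicity also gives $\langle u_i-x_n+a,a_i-a\rangle\ge0$ and $\langle z_i-Tx_n+e,g_i-b\rangle\ge0$. Adding these and substituting for $a_i$, we get

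$$\Gamma_i(x_n)\ge r^2+\langle u_i-x_n,a+T^*b\rangle-\langle Tu_i-z_i,b\rangle-\langle e-Ta,g_i\rangle-\frac{\langle y_i-u_i,a\rangle}{\lambda_i}.$$

By (3.8), (3.9) and (3.11),

$$\begin{aligned}\sum\pi_i\lambda_i\Gamma_i(x_n)&\ge t_nr^2+\pi_0\langle\bar x-x_0,a+T^*b\rangle-t_nr\big(\|w_n\|+L\|h_n\|\big)-2Rr\\&\ge t_nr^2-Lr\big(3R+2\sqrt{t_nW_n}\big).\end{aligned}$$

Thus $\varrho_n=\sqrt{t_n}\operatorname{res}(x_n)$ satisfies

$$\varrho_n^2\le L\varrho_n\Big(\frac{3R}{\sqrt{t_n}}+2\sqrt{W_n}\Big)+\frac12\Delta_n(x_n).\tag{3.12}$$

The right side is at most $5LR\varrho_n+2R^2$, so $\varrho_n\le6LR$. Together with (3.3), this proves (3.6).

**Step 4. Strong convergence.** Put $v=f(\bar x)-\bar x$ and $\xi_n=\langle v,x_n-\bar x\rangle$. By (3.6) and Lemma 2.2, every weak cluster point of the bounded sequence $\{x_n\}$ lies in $\Omega$. Since $\bar x=P_\Omega f(\bar x)$,

$$\limsup_{n\to\infty}\xi_n\le0.\tag{3.13}$$

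With $\gamma_n=(1-k)\alpha_n$, we have

$$\begin{aligned}\|y_n-\bar x\|^2&\le(1-\gamma_n)\|u_{n-1}-\bar x\|^2+2\alpha_n\langle v,y_n-\bar x\rangle\\&\le(1-\gamma_n)\|u_{n-1}-\bar x\|^2+\theta_n\langle v,u_n-\bar x\rangle+\tfrac12\|u_n-y_n\|^2+2\alpha_n^2\|v\|^2.\end{aligned}$$

The last line of (3.1) gives $\theta_n\langle v,u_n-\bar x\rangle=\xi_n-(1-\theta_n)\xi_{n-1}$. Substituting into (3.7) with $x=\bar x$ yields

$$\mathcal E_n-\xi_n\le(1-\gamma_n)(\mathcal E_{n-1}-\xi_{n-1})+\gamma_n\,\frac{(1+k)\xi_{n-1}+2\alpha_n\|v\|^2}{1-k}.$$

Lemma 2.4 gives $\limsup(\mathcal E_n-\xi_n)\le0$, and then (3.13) gives $\mathcal E_n\to0$. Therefore $W_n\to0$ and $u_n\to\bar x$. Since

$$\|x_n-\bar x\|\le(1-\theta_n)\|x_{n-1}-\bar x\|+\theta_n\|u_n-\bar x\|,$$

another application of Lemma 2.4 shows that $x_n\to\bar x$.

**Step 5. The little-$o$ rate.** The bracket in the definition of $\Delta_n(\bar x)$ tends to $\|v\|^2-\|v\|^2=0$ as $i\to\infty$. The weights $\pi_0,\pi_1\alpha_1,\dots,\pi_n\alpha_n$ sum to one, and each fixed one tends to zero as $n\to\infty$. Hence $\Delta_n(\bar x)\to0$.

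Moreover, $|\Delta_n(x_n)-\Delta_n(\bar x)|\le3R\|x_n-\bar x\|\to0$. Now (3.12) gives $\varrho_n\to0$, and (3.3) completes the proof. □

Taking $q=2$ covers the spaces in Theorem 1.1, including all Hilbert spaces.

**Corollary 3.3.** *Let $E$ be 2-uniformly smooth and let $\Omega\ne\emptyset$. For every value of $\|T\|$, the scheme (3.1)–(3.2) converges strongly to $\bar x=P_\Omega f(\bar x)$, and $\operatorname{res}(x_n)=o(1/n)$.*

**Remark 3.4.** The scheme (1.2) cannot satisfy a bound like (3.6) with $q=2$. Given $n$, let $H=E=\mathbb R^2$, $\varepsilon=1/(4\sqrt n)$ and $T=\operatorname{diag}(\frac12,\varepsilon)$. Take $A=0$, $f=0$ and $x_1=0$, and let $B$ be the normal cone operator of $\{(0,\varepsilon)\}$. Then $\bar x=(0,1)$ and $\lambda_i<8$.

Each step increases the second coordinate by at most $8\varepsilon^2=1/(2n)$. Hence $\operatorname{res}(x_{n+1})\ge1/(8\sqrt n)$.

### 3.1 Optimality of the Rate

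Let $1<q\le2$ and $1/p+1/q=1$. Let $\mathcal T$ be the tree of finite sequences of positive integers, whose root $o$ is the empty sequence. Its $m$th *level* consists of the sequences of length $m$. Write $\delta_s$ for the unit vector at $s$, and $t\preceq s$ if $t$ is an initial segment of $s$. On the space $c_{00}$ of finitely supported real functions on $\mathcal T$, put

$$\chi_s(y)=\sum_{t\preceq s}y(t),\qquad|y|_0=\sup_s|\chi_s(y)|.$$

**Proposition 3.5.** *There is a norm on $c_{00}$ whose completion $E_q$ is uniformly convex, satisfies $\rho_{E_q}(\tau)\le\tau^q/q$, and has the following properties for $y\in c_{00}$:*

(a) $\|y\|\le\max\{|y|_0,\|y\|_2\}$;

(b) $\|y\|\le\|y\|_p$ *if $y$ is supported on one level;*

(c) $|\chi_s(y)|\le(m+1)^{1/p}\|y\|$ *if $s$ has length $m$.*

*Proof.* For $q=2$, take $E_2=\ell_2(\mathcal T)$. For $q<2$, define

$$F_\sigma(y)=\inf\{\|y-r\|_2^2:r\in c_{00},\ |r|_0\le\sigma\},\qquad\|y\|^p=c_p\int_0^\infty F_\sigma(y)\,\sigma^{p-3}\,d\sigma.$$

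Here $c_p=p(p-1)(p-2)/2$, so that $c_p\int_0^\infty(a-\sigma)_+^2\sigma^{p-3}\,d\sigma=a^p$ for $a\ge0$.

For $y\ne0$, the choice $r=\min\{1,\sigma/|y|_0\}\,y$ gives $\|y\|^p\le\|y\|_2^2\,|y|_0^{p-2}$. This proves finiteness and (a). On one level, $|\cdot|_0$ is the supremum norm. Truncating coordinates gives $F_\sigma(y)\le\sum_s(|y(s)|-\sigma)_+^2$, which proves (b). The Cauchy–Schwarz inequality gives $F_\sigma(y)\ge(|\chi_s(y)|-\sigma)_+^2/(m+1)$, which proves (c).

Each $F_\sigma$ is convex and even, and $F_{a\sigma}(ay)=a^2F_\sigma(y)$ for $a>0$. Thus $\|\cdot\|^p$ is convex, even and $p$-homogeneous. By (c), it vanishes only at zero, so $\|\cdot\|$ is a norm.

For $0<\vartheta<1$, the parallelogram law in $\ell_2$ gives

$$F_\sigma(y+e)+F_\sigma(y-e)\le2F_{(1-\vartheta)\sigma}(y)+2F_{\vartheta\sigma}(e).$$

After integration, the right side becomes $2(1-\vartheta)^{2-p}\|y\|^p+2\vartheta^{2-p}\|e\|^p$. For nonzero $y,e$, choose $\vartheta=\|e\|^q/(\|y\|^q+\|e\|^q)$. We obtain Clarkson's inequality

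$$\|y+e\|^p+\|y-e\|^p\le2\big(\|y\|^q+\|e\|^q\big)^{p-1},$$

which extends to the completion. For unit vectors its right side is $2^p$, so $E_q$ is uniformly convex. It also gives $\rho_{E_q}(\tau)\le(1+\tau^q)^{1/q}-1\le\tau^q/q$. □

An *$n$-round algorithm* knows all the data except $T$. In each round it chooses $(x,v)\in H\times E^*$ and receives $(Tx,T^*v)$. After $n$ rounds it returns a point $\hat x\in H$. Its choices may be arbitrary measurable functions of the earlier answers and of an independent random seed.

**Theorem 3.6.** *Let $1<q\le2$, $H=\ell_2(\mathcal T)$, $E=E_q$ and $n\ge1$. Let $A$ be the normal cone operator of the closed unit ball $C$ of $H$. There is a closed ball $Q\subset E$, with normal cone operator $B$, for which the following holds. For every $n$-round algorithm and every $\varepsilon\in(0,1)$, there is a linear operator $T$ with $\|T\|\le3$ and $\Omega\ne\emptyset$ such that*

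$$\operatorname{res}(\hat x)\ge\tfrac14(n+2)^{1/q-3/2}$$

*with probability at least $1-\varepsilon$.*

*Proof.* Put $N=n+1$, $b=(N+1)^{-1/2}\delta_o$ and

$$\beta=(N+1)^{-1/2-1/p}=(n+2)^{1/q-3/2}.$$

Let $Q$ be the ball with centre $b$ and radius $\beta/16$. Then

$$\operatorname{res}(x)^2=\operatorname{dist}(x,C)^2+\operatorname{dist}(Tx,Q)^2.$$

We construct a random operator $T=S+G$ depending on an integer $M$. All limits below are taken as $M\to\infty$, with $n$, $q$ and the algorithm fixed.

**Step 1. A random path.** If $q<2$, fix an integer $a\ge2/(p-2)$. Take a finite subtree of depth $N$ in which each node of level $m-1$ has $M^{a^{N-m}}$ children.

If $q=2$, take $M$ nodes from each of the levels $1,\dots,N$. In this case, regard every chosen node as a child of every chosen node on the preceding level, with level $0$ equal to $\{o\}$.

In both cases, let $D_m(s)$ be the set of descendants of $s$ on level $m$. If $s$ is on level $r<m$, and $l\in\{m,m+1\}$ with $l\le N$, then

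$$M\le|D_m(s)|\le|D_l(s)|\le|D_m(s)|^{p/2}.\tag{3.14}$$

Choose a path $o=s_0,s_1,\dots,s_N$ by moving to a uniformly random child at each step. Given $s_0,\dots,s_r$, the node $s_m$ is uniform on $D_m(s_r)$ for every $m>r$.

With the convention $\delta_{s_{N+1}}=0$, define

$$S_rx=\sum_{m<r}x(s_m)(\delta_{s_m}-\delta_{s_{m+1}}),\qquad S=S_{N+1}.$$

For $r\le N$, the operator $S_r$ depends only on $s_0,\dots,s_r$. We have $\|Sx\|_2\le2\|x\|$ and

$$\sum_{j=0}^m(Sx)(s_j)=x(s_m)\qquad(0\le m\le N).\tag{3.15}$$

For $q<2$, this gives $|Sx|_0\le\|x\|$. Hence $\|S\|\le2$ in both cases, by Proposition 3.5(a) when $q<2$. The unit vector $x^*=(N+1)^{-1/2}\sum_{m=0}^N\delta_{s_m}$ satisfies $Sx^*=b$.

**Step 2. Noise of small norm.** Consider the triples $(r,m,l)$ with $0\le r<m\le l\le N$ and $l\le m+1$. There are at most $2N^2$ of them. For each triple, call each distinct rectangle $D_l(s)\times D_m(s)$, with $s$ on level $r$, a *block*. Blocks belonging to different triples are counted separately.

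To every block attach a matrix of independent standard normal entries. These matrices are independent of each other, of the path and of the seed. Let $Z$ be the vector of all their entries.

Multiply the matrix on $D_l(s)\times D_m(s)$ by $\eta|D_m(s)|^{-1/2}$, where

$$\eta=\frac{\beta}{32N^2(2+\omega_p)}.$$

Extend each matrix by zero, and let $G=G(Z):H\to E$ be their sum.

By (3.14) and Lemma 2.5, each scaled matrix has $\ell_2\to\ell_p$ norm at most $\eta(2+\omega_p)$, except with probability at most $e^{-M/2}$. The number of blocks is bounded by a polynomial in $M$.

For a fixed triple, the blocks have disjoint rows and disjoint columns. As $p\ge2$, their sum obeys the same norm bound. Its range is supported on one level, so Proposition 3.5(b) gives

$$\mathbb P(\|G\|\le\beta/16)\to1.\tag{3.16}$$

On this event, $\|T\|\le3$ and $x^*\in\Omega$.

**Step 3. Each round reveals at most one further node.** Let $\mathbb P$ denote the law of the path, seed and answers when the operator is $S+G$. Let $\mathbb P_r$ denote their law when the operator is $S_r+G$. Let $\mathcal F_r$ be generated by the path, the seed and the first $r$ answers. We claim that for $0\le r\le n$ and all events $F_M\in\mathcal F_r$,

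$$\mathbb P_r(F_M)\to0\quad\Longrightarrow\quad\mathbb P(F_M)\to0.\tag{3.17}$$

For $r=0$ the two laws agree on $\mathcal F_0$. Suppose that the claim holds for some $r<n$, and condition on the path and the seed.

We can write $S-S_{r+1}=G(h)$, where $h$ is defined as follows. For each triple $(r,m,l)$, it has the entry $\pm\eta^{-1}|D_m(s_r)|^{1/2}$ at position $(s_l,s_m)$ of the block $D_l(s_r)\times D_m(s_r)$. The sign is positive for $l=m$ and negative for $l=m+1$. All other entries of $h$ vanish. Passing from $\mathbb P_{r+1}$ to $\mathbb P$ therefore amounts to shifting the mean of $Z$ by $h$.

The first $r+1$ answers are equivalent to finitely many adaptively chosen linear functionals of this Gaussian vector. Let $\Pi$ be the projection onto their span.

For a given block, let $X$ be the span of the restrictions to its columns of the first $r+1$ queries $x$. Let $U$ be the span of the restrictions to its rows of the corresponding vectors $(v(\delta_s))_s$. Both spaces have dimension at most $n$. The component of every observed functional in this block belongs to

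$$\mathbb R^{\rm rows}\otimes X+U\otimes\mathbb R^{\rm columns}.$$

The orthogonal complement of this space is $U^\perp\otimes X^\perp$. Consequently, the projection of $\delta_s\otimes\delta_t$ onto it has squared norm at most $\|P_U\delta_s\|_2^2+\|P_X\delta_t\|_2^2$. The range of $\Pi$ lies in the orthogonal sum of these spaces over all blocks. Hence

$$\|\Pi h\|^2\le Y:=\eta^{-2}\sum_{m,l}|D_m(s_r)|\big(\|P_U\delta_{s_l}\|_2^2+\|P_X\delta_{s_m}\|_2^2\big),$$

where $U$ and $X$ in each term belong to the block $D_l(s_r)\times D_m(s_r)$.

Now remove the conditioning. The first $r+1$ queries are determined by the seed and the first $r$ answers, so $Y$ is $\mathcal F_r$-measurable.

Under $\mathbb P_r$, condition instead on $Z$, the seed and $s_0,\dots,s_r$. The queries are then fixed, while $s_l$ and $s_m$ are uniform on $D_l(s_r)$ and $D_m(s_r)$. The two squared projections have means $\dim U/|D_l(s_r)|$ and $\dim X/|D_m(s_r)|$. The sum has at most $2N$ terms, so (3.14) gives

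$$\mathbb E_rY\le4N^2/\eta^2.$$

This bound does not depend on $M$.

Let $F_M\in\mathcal F_{r+1}$ satisfy $\mathbb P_{r+1}(F_M)\to0$. Choose $\kappa_M\to\infty$ so slowly that $e^{\kappa_M}\mathbb P_{r+1}(F_M)\to0$. Markov's inequality gives $\mathbb P_r(Y>\kappa_M)\to0$, so the induction hypothesis gives $\mathbb P(Y>\kappa_M)\to0$.

Apply Lemma 2.6 conditionally on the path and seed, and average using Jensen's inequality. We obtain

$$\mathbb P(F_M)\le\mathbb P(Y>\kappa_M)+\big(e^{\kappa_M}\mathbb P_{r+1}(F_M)\big)^{1/2}\to0.$$

This proves (3.17).

**Step 4. The residual of the output.** Consider the event

$$F_M=\big\{\|\hat x\|\le2,\ |\hat x(s_N)|>\tfrac12(N+1)^{-1/2}\big\}\in\mathcal F_n.$$

Under $\mathbb P_n$, given $\hat x$ and $s_0,\dots,s_n$, the node $s_N$ is uniform among $M$ children. Thus $\mathbb P_n(F_M)\le16(N+1)/M$, and (3.17) gives $\mathbb P(F_M)\to0$.

Suppose that $F_M$ fails and $\|G\|\le\beta/16$. If $\|\hat x\|>2$, then $\operatorname{res}(\hat x)\ge1$. Otherwise, (3.15) shows that the sum of $S\hat x-b$ along the path has absolute value at least $\frac12(N+1)^{-1/2}$. Proposition 3.5(c), or the Cauchy–Schwarz inequality when $q=2$, gives $\|S\hat x-b\|\ge\beta/2$. Therefore

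$$\operatorname{dist}(T\hat x,Q)\ge\frac\beta2-\frac\beta8-\frac\beta{16}>\frac\beta4.$$

By (3.16), for large $M$ the inequalities $\|G\|\le\beta/16$ and $\operatorname{res}(\hat x)\ge\beta/4$ hold together with probability greater than $1-\varepsilon$. Fubini's theorem provides a fixed path and a fixed $Z$ for which they hold with probability at least $1-\varepsilon$ over the seed. The corresponding $T$ has the required properties. □

For these problems, the choice $f=0$, $x_0=0$ gives $R\le1$ in Theorem 3.2. A trial of (3.1) takes at most three rounds, and $n$ iterations take $n+O(\log n)$ trials. The upper and lower bounds therefore agree up to a factor depending only on $q$. Letting $q\downarrow1$ also shows that the exponent $1/2$ cannot be increased over the class of all reflexive spaces.

### 3.2 Split Minimization Problems

Let $\phi:H\to(-\infty,\infty]$ and $\varphi:E\to(-\infty,\infty]$ be proper, convex and lower semicontinuous. With $A=\partial\phi$ and $B=\partial\varphi$, problem (1.1) asks for a minimizer of $\phi$ whose image under $T$ minimizes $\varphi$. The two resolvents in (3.1) become proximal steps.

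Using the weights from (3.8), put

$$(\tilde x_n,\tilde z_n)=\frac1{t_n-\pi_0}\sum_{i=1}^n\pi_i\lambda_i(u_i,z_i).$$

**Corollary 3.7.** *Let $E$ be reflexive and satisfy (2.1), and suppose that the split minimization problem has a solution. Then $\tilde x_n\to\bar x$ strongly, $\|T\tilde x_n-\tilde z_n\|=o(n^{1/q-3/2})$, and*

$$\big(\phi(\tilde x_n)-\min\phi\big)+\big(\varphi(\tilde z_n)-\min\varphi\big)=o(n^{2/q-3}).$$

*Proof.* By (3.8),

$$\tilde x_n=\frac{t_nx_n-\pi_0x_0}{t_n-\pi_0},\qquad T\tilde x_n-\tilde z_n=\frac{t_nw_n}{t_n-\pi_0}.$$

The first two assertions follow from $x_n\to\bar x$, $W_n\to0$ and (3.3).

The subgradient inequality gives $\Gamma_i(\bar x)\ge\phi(u_i)-\min\phi+\varphi(z_i)-\min\varphi$. By convexity and (3.10), the sum of the two errors is at most $\Delta_n(\bar x)/(2(t_n-\pi_0))$. Since $\Delta_n(\bar x)\to0$, the last assertion follows from (3.3). □

## 4. Conclusion

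For a solvable problem (1.1) with $E$ reflexive, the scheme (3.1)–(3.2) reaches the viscosity limit of [6] without further assumptions on the norm of $E$ or the size of $T$. When $E$ is $q$-uniformly smooth, its residual is $o(n^{1/q-3/2})$ for each fixed problem. Its worst-case order $n^{1/q-3/2}$ is optimal over that class of spaces, even among randomized algorithms.

The scheme uses exact resolvents with $\mu_n\to\infty$, and the rates concern the residual rather than $\|x_n-\bar x\|$. The lower bound is proved in the spaces $E_q$, so it does not exclude faster methods in other particular spaces.
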